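# The Sharp Rank Threshold for Provable Sparse Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many incoherent sparse components can be recovered from a noisy third-order tensor. For $s$-sparse components, the tensor truncated power method of Sun, Lu, Liu and Cheng has a local guarantee up to rank $o(s^{3/2})$, but its global theorem stops at rank $O(s)$. Under the same deterministic conditions on the components, we prove the same statistical rate globally up to rank $cs^{5/4}$. The noise is arbitrary, with sparse spectral norm up to a small constant. The running time is polynomial when this norm is $O(1/s)$. The exponent $5/4$ cannot be improved by any estimator, and for equal weights our recovery condition is sharp even in its constant. We also remove the model error of the earlier rate when the rank is at most $cs$, and show that it is unavoidable from rank $2s$ on. Together these results give the minimax rate at all ranks outside two constant-factor windows.

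## 1 Introduction

Many latent variable models are estimated by writing an observed tensor as a sum of rank-one terms. In high dimensions, each term often involves only $s$ of the $d$ available features. The error should then depend on the noise only through its action on $s$-sparse vectors, which is measured by the sparse spectral norm $\eta$.

Sun, Lu, Liu and Cheng (2017) introduced the tensor truncated power (TTP) method for this problem. For $K$ incoherent components they obtained the error bound

$$O\Big(\underbrace{\eta}_{\text{sample error}}+\underbrace{\sqrt K/s}_{\text{model error}}\Big).$$

Their local theorem allows $K=o(s^{3/2})$ but assumes a good starting point. Their global theorem requires $K=O(s)$. This leaves two questions. At what rank does global recovery stop being possible? Does the model error come from the method or from the problem?

We answer both. Over the class of tensors that they consider, the minimax error is of order

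$$\begin{cases}\eta, & K\le cs,\\ \eta+\sqrt K/s, & 2s\le K\le cs^{5/4},\\ 1, & K\ge 3s^{5/4}.\end{cases}$$

Our algorithm attains the first two rates in time $d^{O(1+s\eta)}$, up to a factor logarithmic in the accuracy. It needs neither a starting point nor the rank.

The exponent $5/4$ comes from a condition that does not mention the rank. Let $\zeta$ be the coherence of the factors, and let $\rho$ be the largest squared norm of a factor matrix. For equal weights and small $\zeta$, recovery succeeds whenever

$$\rho\sqrt\zeta\le 1-\epsilon .$$

In the other direction, we construct tensors with two nearly orthogonal decompositions, both with $\rho\sqrt\zeta=1+o(1)$. The result is new in the dense case as well. If the factors are tight frames of coherence $d^{-1/2}$, the decomposition can be found in polynomial time for $K\le(1-\epsilon)d^{5/4}$, and it can fail to be unique at $K=d^{5/4}+d$.

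### 1.1 Comparison with Related Work

The closest results are those of Sun et al. (2017) and their dense precursor, Anandkumar, Ge and Janzamin (2014). The latter prove global convergence for $K=O(d)$. They also remove the model error under further conditions on the factors, with an error bound in Frobenius norm over all components. Li, Prater, Shen and Tang (2016) reach rank about $d^{17/16}$ under an additional Gram isometry condition. They minimize the tensor nuclear norm, which is NP-hard to compute in general. We know of no earlier efficient algorithm at superlinear rank that needs only bounds on $\zeta$ and $\rho$.

Algebraic algorithms handle generic tensors up to rank $(2-\epsilon)d$ (Kothari, Moitra and Wein, 2024), and tensors that satisfy Kruskal-type conditions (Sivan, 2026). For independent random components, sum-of-squares methods reach rank nearly $d^{3/2}$ (Ge and Ma, 2015; Ma, Shi and Steurer, 2016), and go further in subexponential time (Jha, Mazzali and Xu, 2026). Our lower bound shows that such ranks cannot be reached from incoherence and spectral norm bounds alone.

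We borrow several ideas:

- The chain of Cauchy–Schwarz inequalities in our certificate follows Ge and Ma (2015). We replace their probabilistic bounds on cross terms by deterministic ones.
- Gaussian contraction of a tensor with bounded unfoldings is due to Ma, Shi and Steurer (2016). See also Schramm and Steurer (2017).
- Enumerating small supports to trade time for noise appears in Ding, Kunisky, Wein and Bandeira (2024) and Choo and d'Orsi (2021).
- Building unbiased bases from quadratic forms is classical (Wootters and Fields, 1989; Calderbank, Cameron, Kantor and Seidel, 1997).

Our contributions are an initialization that works up to the exact threshold under sparse-norm noise, the componentwise removal of the model error, and the matching lower bounds.

### 1.2 Notation

We write $\circ$ for the outer product and $\mathcal T(x,y,z)=\sum\mathcal T_{ijk}x_iy_jz_k$. A dot marks a free mode, so $\mathcal T(x,\cdot,\cdot)$ is a matrix. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For a matrix, $\|M\|_4=\|MM^\top\|_F^{1/2}$ is the Schatten 4-norm.

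For a vector, $\|v\|_{(s)}$ is the Euclidean norm of its $s$ largest entries in absolute value. The vector $\operatorname{Trunc}(v)$ keeps these entries and is rescaled to unit length, with $\operatorname{Trunc}(0)=e_1$. Running times refer to real arithmetic, with Gaussian sampling and eigendecomposition available.

### 1.3 Paper Organization

Section 2 gives the model and the algorithm. Section 3 states the results, Section 4 fixes the constants, and Section 5 discusses what remains open. The supplement contains the initialization and all proofs.

## 2 Sparse Tensor Decomposition

### 2.1 Preliminary

We observe $\widehat{\mathcal T}=\mathcal T+\mathcal E\in\mathbb R^{d\times d\times d}$, where $d\ge2$ and

$$\mathcal T=\sum_{i=1}^K w_i\,a_i\circ b_i\circ c_i,\qquad 0<\omega\le w_i\le 1. \tag{2.1}$$

All factors are unit vectors with at most $s\le d$ nonzero entries. Unequal dimensions are covered by padding with zeros. The noise level is

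$$\eta=\eta(\mathcal E)=\max\{|\mathcal E(x,y,z)|:\ x,y,z\text{ are $s$-sparse unit vectors}\}.$$

Let $A,B,C$ be the factor matrices. Let $\zeta>0$ be an upper bound on $|\langle a_i,a_j\rangle|$, $|\langle b_i,b_j\rangle|$ and $|\langle c_i,c_j\rangle|$ for all $i\ne j$. Put $\rho=\max\{\|A\|,\|B\|,\|C\|\}^2$.

The model error $\beta$ is the largest value of $\|\mathcal T(\cdot,b_j,c_j)-w_ja_j\|$, and of its analogues in the other two modes, over all $j$. The vector in this norm is $\sum_{i\ne j}w_i\langle b_i,b_j\rangle\langle c_i,c_j\rangle a_i$. Hence

$$\beta\le\min\{\zeta\rho,\ \sqrt{\rho K}\,\zeta^2\}. \tag{2.2}$$

The distance between two decompositions of the same length is

$$\operatorname{err}=\min\ \max_j\ \max\{|\widehat w_j-w_j|,\|\widehat a_j-a_j\|,\|\widehat b_j-b_j\|,\|\widehat c_j-c_j\|\}.$$

The minimum is over reorderings of the terms and sign changes of two factors within a term. We make such changes without comment.

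### 2.2 Decomposition Method

No efficient way to compute $\eta(\cdot)$ is known, so we fit the data in a larger norm. Call a norm $\|\cdot\|_\star$ on tensors *admissible* if $\eta(\cdot)\le\|\cdot\|_\star\le4d^2\eta(\cdot)$. An *evaluation* returns its value and a subgradient.

Lemma S.4.3 gives, for each $1\le t\le s$, an admissible norm that can be evaluated in time $d^{O(t)}$ and satisfies

$$\|\mathcal E\|_\star\le(4s/t)\,\eta(\mathcal E). \tag{2.3}$$

It also gives one that can be evaluated in polynomial time and satisfies $\|\mathcal E\|_\star\le\sqrt s\,\|\mathcal E\|$.

The method first solves a convex program for a polynomial of degree 12 that is bounded away from zero at every $a_j$. Random contractions of this polynomial give vectors that are weakly correlated with the $a_j$. Slicing the tensor along these vectors then produces accurate candidates for all $b_j$ and $c_j$. A rank-one test removes the false candidates, and power iterations refine the rest.

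### 2.3 Algorithm

**Algorithm 1 (Sparse tensor decomposition).** The input is $\widehat{\mathcal T}$, the parameters $s,\omega,\epsilon$, an admissible norm, and an iteration count $N$.

1. Run Algorithms 2 and 3 of Section S.1 to obtain triples $(\widehat a_j,\widehat b_j,\widehat c_j)$.
2. Apply the following TTP update $N$ times to each triple:
$$(\widehat a_j,\widehat b_j,\widehat c_j)\leftarrow\big(\operatorname{Trunc}\widehat{\mathcal T}(\cdot,\widehat b_j,\widehat c_j),\ \operatorname{Trunc}\widehat{\mathcal T}(\widehat a_j,\cdot,\widehat c_j),\ \operatorname{Trunc}\widehat{\mathcal T}(\widehat a_j,\widehat b_j,\cdot)\big). \tag{2.4}$$
Then set $\widehat w_j=\widehat{\mathcal T}(\widehat a_j,\widehat b_j,\widehat c_j)$.
3. *(Optional correction, with $\zeta$ as an extra input.)* Repeat the following $N$ times. Form the residuals
$$\widehat{\mathcal T}_j=\widehat{\mathcal T}-\sum_{i\ne j}\widehat w_i\,\widehat a_i\circ\widehat b_i\circ\widehat c_i .$$
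For all $j$ at once, and using the current vectors, set $\widehat w_j\leftarrow\widehat{\mathcal T}_j(\widehat a_j,\widehat b_j,\widehat c_j)$ and apply (2.4) with $\widehat{\mathcal T}_j$ in place of $\widehat{\mathcal T}$. If any final vector or weight is more than $2\zeta$ from its value after Step 2, discard the whole correction.

## 3 Theoretical Analysis

Our main condition on the true tensor is the following.

**Assumption 3.1 (Incoherence).** For some $\epsilon\in(0,1/2]$,

$$\rho\sqrt\zeta\le(1-\epsilon)\,\omega. \tag{3.1}$$

This implies $\zeta\rho^2\le1$ and $\beta\le\zeta\rho\le\sqrt\zeta$.

**Definition 3.2.** Fix $\omega\in(0,1]$ and $C_0\ge10$. The class $\Theta(K,s)$ consists of the decompositions (2.1) that are essentially unique among those with at most $K$ terms, and that satisfy

$$\zeta\le\frac{C_0}{\sqrt s},\qquad\sqrt\rho\le1+C_0\sqrt{K/s},\qquad\beta\le\frac{C_0\sqrt K}{s},\qquad\|\mathcal T\|\le C_0. \tag{3.2}$$

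**Remark 3.3.** These are the hypotheses of Sun et al. (2017), with their $d_0$ equal to $s$. Their Assumption 3.2 displays the bound on $\beta$ in one mode, with $\sqrt K\zeta$ on the right. Their rate and their proof use $\sqrt K/d_0$ in all modes, and we adopt that form.

### 3.1 Local Statistical Rate

Let $r=\omega/72$ and $h=\omega/600$.

**Theorem 3.4 (Local statistical rate).** Suppose that Assumption 3.1 holds and $\max\{\sqrt\zeta,\eta\}\le\omega r/24$. Start Step 2 from $K$ triples of $s$-sparse unit vectors, the $j$th within distance $r$ of $(a_j,b_j,c_j)$ in each mode. After Step 2,

$$\operatorname{err}\le73(\eta+\beta)/\omega+2^{-N}. \tag{3.3}$$

If also $\sqrt{\rho K}\,\zeta\le h$ and $2^{-N}\le h\zeta$, then after Step 3,

$$\operatorname{err}\le1400\,\eta/\omega+2^{-N}. \tag{3.4}$$

Bound (3.3) is a version of the local theorem of Sun et al., which we prove for completeness. Bound (3.4) has no model error and no factor that grows with $K$.

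### 3.2 Global Statistical Rate

**Theorem 3.5 (Global statistical rate).** There are constants $c_0,C_1>0$, depending only on $\epsilon$ and $\omega$, with the following property. Suppose that Assumption 3.1 holds and that

$$\max\{\sqrt\zeta,\ \|\mathcal E\|_\star\}\le c_0$$

for an admissible norm. With probability at least $1-e^{-d}$, Steps 1 and 2 of Algorithm 1 return exactly $K$ components satisfying (3.3). Under the two extra conditions of Theorem 3.4, Step 3 then gives (3.4). The algorithm uses at most $(N+1)d^{C_1}$ operations and norm evaluations.

The probability refers only to the algorithm. The factors, weights and noise are arbitrary.

**Corollary 3.6.** There are constants $c,C_2,s_0>0$, depending only on $\omega$ and $C_0$, such that the following holds. Assume (3.2), $s\ge s_0$ and

$$K\le c\,s^{5/4}.$$

Assume also that $\eta\le\bar\eta$ for a known $\bar\eta\in(0,c]$. Then, with probability at least $1-e^{-d}$ and in time $(N+1)d^{C_2(1+s\bar\eta)}$, Algorithm 1 achieves

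$$\operatorname{err}\le C_2\big(\eta+\sqrt K/s\big)+2^{-N}.$$

If $K\le cs$ and $N\ge C_2\log s$, the correction step removes the term $\sqrt K/s$.

**Remark 3.7 (The noise level).** Our running time is polynomial for $\eta=O(1/s)$. It is also polynomial if the full spectral norm satisfies $\|\mathcal E\|\le c_0/\sqrt s$. Theorem 3.9 of Sun et al. states a guarantee at the larger sparse noise level $\sqrt{\log K/s}$, with a number $L$ of starts that does not depend on $d$. That statement does not hold as printed.

To see this, take two orthogonal components supported in a fixed set $I$. Let $\mathcal E$ equal a small positive constant on $(I^c)^3$ and vanish elsewhere. Their initialization slices along $L$ truncated Gaussian vectors. As $d\to\infty$, all these vectors vanish on $I$ with probability tending to one. Every starting vector, and hence every iterate, is then supported in $I^c$. This happens at arbitrarily small positive sparse noise levels.

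There is also evidence that $1/s$ is the right order for polynomial time, up to logarithms. After scaling, the signed adjacency tensor of a random 3-uniform hypergraph with a planted $s$-clique is a rank-one instance with $\eta=O(\sqrt{\log d}/s)$. Finding the clique is conjectured to be hard for $s=d^{\kappa}$ with $0<\kappa<1/2$; see Luo and Zhang (2022). None of our results relies on this conjecture.

### 3.3 Optimality

The constant in (3.1) is best possible when $\omega=1$.

**Theorem 3.8 (Non-uniqueness at the threshold).** Let $q\ge4$ be a power of two and let $n=q^4$. There is a tensor in $\mathbb R^{n\times n\times n}$ with two decompositions, each having unit weights and

$$K=n^{5/4}+n,\qquad\zeta=n^{-1/2},\qquad\rho=K/n,\qquad\rho\sqrt\zeta=1+1/q.$$

In each mode, every factor of one decomposition has absolute inner product at most $1/q$ with every factor of the other.

Assuming exact uniqueness does not help once any noise is allowed. Let $R(K,s,\bar\eta)$ be the infimum of the errors that some estimator guarantees with probability at least $2/3$, uniformly over $\Theta(K,s)$ and over $\eta(\mathcal E)\le\bar\eta$. The estimator may be randomized and may take unlimited time.

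**Theorem 3.9 (Minimax rate).** There are $c,s_0>0$ such that, for $s\ge s_0$, $d\ge\max\{s,3K\}$ and $0<\bar\eta\le c$,

$$R(K,s,\bar\eta)\asymp\begin{cases}\bar\eta,&K\le cs,\\ \bar\eta+\sqrt K/s,&2s\le K\le cs^{5/4},\\ 1,&K\ge3s^{5/4}.\end{cases}$$

All constants depend only on $\omega$ and $C_0$.

## 4 Choice of Tuning Parameters

The initialization uses the following constants, which depend only on $\epsilon$ and $\omega$:

$$\nu=\frac{\epsilon\omega^2}{14},\qquad\Lambda=\frac1{\omega\nu^{15}},\qquad\gamma=\frac{\epsilon\omega}{4\Lambda},\qquad\gamma_1=\frac{\gamma^2}{36},\qquad\gamma_2=\frac{\gamma_1^3}{10},$$

$$\delta=\frac{\omega\gamma r^2}{288},\qquad c_0=\frac{\omega\gamma_2\delta}{72}.$$

They satisfy

$$c_0\le\nu^2,\qquad24c_0/\omega\le\delta\le r,\qquad7\delta\le\epsilon\omega/8. \tag{4.1}$$

The number of random trials is $L=d^{C_3}$, with $C_3$ large enough in terms of $\gamma$. We have not optimized any of these choices.

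## 5 Discussion

Under incoherence and spectral norm bounds, global recovery ends at rank of order $s^{5/4}$. Between this rank and $s^{3/2}$, local convergence still holds, but the data need not determine the decomposition.

Two questions remain. The exponent in our running time is a very large constant, and a practical method for this range of ranks would be of interest. For unequal weights, we have found the right order of the threshold but not its exact constant.

# Supplementary Materials

Section S.1 describes the two subroutines. Section S.2 proves the main results from four lemmas, which are proved in Section S.3. Section S.4 collects auxiliary facts.

## S.1 Initialization and Clustering Procedures

For polynomials in $x,y,z\in\mathbb R^d$, write $f\preceq g$ if

$$g-f=\sigma+h_1(\|x\|^2-1)+h_2(\|y\|^2-1)+h_3(\|z\|^2-1),$$

where $\sigma$ is a sum of squares and all four summands have degree at most 12. This is a semidefinite condition, and it implies $f\le g$ at unit vectors. In the analysis we write

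$$\alpha_i=\langle a_i,x\rangle,\qquad\alpha_i'=\langle b_i,y\rangle,\qquad p_k=\sum_i\alpha_i^k,\qquad p_k'=\sum_i(\alpha_i')^k.$$

### S.1.1 Initialization Step

For a symmetric third-order tensor $\mathcal W$ on $\mathbb R^{d^4}$, let $\mathcal W_{(1)}$ be its $d^4\times d^8$ unfolding.

**Algorithm 2 (Initialization).**

1. Find a tensor $\mathcal S$ and a symmetric $\mathcal W$ such that $\|\mathcal S-\widehat{\mathcal T}\|_\star\le2c_0$, $\|\mathcal W_{(1)}\|\le2$ and
$$\mathcal S(x,y,z)\preceq(1-\epsilon/2)\omega+\Lambda\,\mathcal W(x^{\otimes4},x^{\otimes4},x^{\otimes4}). \tag{S.1}$$
The polynomial identity behind (S.1) may have a residual whose coefficients have $\ell_1$ norm at most $c_0$.
2. Repeat $L$ times. Draw $g\sim N(0,I_{d^4})$ and compute an orthonormal eigenbasis of $\mathcal W(g,\cdot,\cdot)$. Reshape each eigenvector into a $d\times d^3$ matrix and take its left singular vectors. Sort the entries of each singular vector by decreasing magnitude and cut it into consecutive pieces of $s$ entries. Add every nonzero piece, normalized and viewed in $\mathbb R^d$, to a list $\mathcal X$.
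3. For each $x\in\mathcal X$, find $\mathcal S_x$ with $\|\mathcal S_x-\widehat{\mathcal T}\|_\star\le2c_0$ such that $M=\mathcal S_x(x,\cdot,\cdot)$ has $\|M\|_4\le2$. Let $U$ be the span of the left singular vectors of $M$ with singular value above $4c_0$. For each $v$ in a $4c_0$-net of the ball of radius 2 in $U$, add $\operatorname{Trunc}(v)$ to a list $\mathcal Y$. Build a list $\mathcal Z$ in the same way from the right singular vectors.

Since $\dim U\le16/(4c_0)^4$, each net has constant size.

### S.1.2 Clustering Step

**Algorithm 3 (Screening and clustering).**

1. For each $(y,z)\in\mathcal Y\times\mathcal Z$, set $x=\operatorname{Trunc}\widehat{\mathcal T}(\cdot,y,z)$ and $\lambda=\widehat{\mathcal T}(x,y,z)$. Accept $(x,y,z)$ if $\lambda\ge(1-\epsilon/8)\omega$ and
$$|\widehat{\mathcal T}(x,y',z')-\lambda\langle y,y'\rangle\langle z,z'\rangle|\le12\delta\quad\text{for all }(y',z')\in\mathcal Y\times\mathcal Z. \tag{S.2}$$
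2. Return a maximal family of accepted triples whose second vectors have pairwise absolute inner products at most $1/2$.

## S.2 Proof of Main Results

Under Assumption 3.1, Lemma S.4.1(d) gives $\|\mathcal T\|\le2$. We use this throughout Sections S.2.1 and S.2.2.

### S.2.1 Proof of Theorem 3.4

**Step 1: power iterations.** We use the following contraction.

**Lemma S.2.1.** Under the hypotheses of Theorem 3.4, let $y,z$ be $s$-sparse unit vectors within distance $e\le r$ of $b_j,c_j$. Then

$$\|\operatorname{Trunc}\widehat{\mathcal T}(\cdot,y,z)-a_j\|\le6(\eta+\beta)/\omega+e/2.$$

The same holds in the other modes.

Since $12(\eta+\beta)/\omega\le r$, the iterates stay within distance $r$. After $N$ steps their error is $e\le12(\eta+\beta)/\omega+2^{-N}r$. Replacing the three vectors by the true ones, one at a time, gives

$$|\widehat{\mathcal T}(\widehat a_j,\widehat b_j,\widehat c_j)-w_j|\le\eta+\beta+6e. \tag{S.3}$$

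This proves (3.3).

**Step 2: correction.** The extra hypothesis and (2.2) give $\beta\le h\zeta$.

Suppose first that $\eta>h\zeta$. The correction moves each estimate by at most $2\zeta\le1200\eta/\omega$, and $\beta\le\eta$. So (3.4) follows from (3.3).

Now suppose that $\eta\le h\zeta$. By (3.3), the correction starts with error at most $(146/\omega+1)h\zeta\le\zeta$. Consider a round that starts with error $e\le\zeta$. Write $\widehat{\mathcal T}_j=w_ja_j\circ b_j\circ c_j+\mathcal E+\mathcal D_j$, where

$$\mathcal D_j=\sum_{i\ne j}\Big[(w_ia_i-\widehat w_i\widehat a_i)\circ\widehat b_i\circ\widehat c_i+w_ia_i\circ(b_i-\widehat b_i)\circ\widehat c_i+w_ia_i\circ b_i\circ(c_i-\widehat c_i)\Big].$$

Within a mode, true or estimated factors with different indices have absolute inner product at most $3\zeta$. Contract $\mathcal D_j$ with $\widehat b_j$ and $\widehat c_j$. The triangle inequality bounds the first sum by $18K\zeta^2e$. The bound $\|A\|\le\sqrt\rho$ controls each of the other two by $3\sqrt{\rho K}\,\zeta e$. The total is at most $24he$.

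Also $|1-\langle b_j,\widehat b_j\rangle\langle c_j,\widehat c_j\rangle|\le e^2$. Therefore

$$\|\widehat{\mathcal T}_j(\cdot,\widehat b_j,\widehat c_j)-w_ja_j\|_{(s)}\le\eta+e^2+24he,$$

and likewise in the other modes. The new weight has error at most this bound plus $e^2/2$. By Lemma S.4.2 and $\zeta\le\omega/48$, every new error is at most

$$(6/\omega)(\eta+e^2+24he)\le6\eta/\omega+e/2\le\zeta.$$

So the error stays below $\zeta$, and the correction is not discarded. After $N$ rounds the error is at most $12\eta/\omega+2^{-N}$. ∎

### S.2.2 Proof of Theorem 3.5

The hypotheses give $\eta,\beta,\zeta\rho\le c_0$. By (4.1), the smallness conditions of Theorem 3.4 hold. It remains to show that Algorithms 2 and 3 return one triple within distance $r$ of each component, and no others. We need two lemmas.

**Lemma S.2.2 (Certificate).** Under Assumption 3.1 and $\zeta\rho\le\nu^2$,

$$\mathcal T(x,y,z)\preceq(1-\epsilon/2)\omega+\Lambda p_{12}.$$

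The certificate has coefficients bounded by a polynomial in $d$.

**Lemma S.2.3 (Rounding).** Let $\mathcal W$ be symmetric with $\|\mathcal W_{(1)}\|\le2$. Let $a$ be an $s$-sparse unit vector such that $u=a^{\otimes4}$ satisfies $\mathcal W(u,u,u)\ge\gamma$. With probability at least $d^{-C(\gamma)}$, one trial in Step 2 of Algorithm 2 produces an $x$ with $|\langle x,a\rangle|\ge\gamma_2$.

**Step 1: the convex programs can be solved.** Put $u_i=a_i^{\otimes4}$, and take $\mathcal S=\mathcal T$ and $\mathcal W=\sum_iu_i\circ u_i\circ u_i$. The unfolding $\mathcal W_{(1)}$ equals $[a_i^{\otimes4}]_i\,[a_i^{\otimes8}]_i^\top$. By Lemma S.4.1(b), its norm is at most $1+c_0$. Lemma S.2.2 gives (S.1).

In the second program, $\mathcal S_x=\mathcal T$ is feasible. Indeed, $\|\mathcal T(x,\cdot,\cdot)\|_4\le\sqrt3$ by Lemma S.4.1(d).

All norm constraints hold with constant slack at these points. The permitted residual in (S.1) lets us add $d^{-O(1)}I$ to the Gram matrix of the sum of squares. After imposing a polynomial bound on the variables, each feasible set is thus bounded and contains a ball of radius $d^{-O(1)}$. The ellipsoid method finds a feasible point with polynomially many operations and norm evaluations. From now on, the feasible points are arbitrary.

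**Step 2: weak correlation.** For every $j$,

$$\mathcal S(a_j,b_j,c_j)\ge w_j-\beta-3c_0\ge\omega-4c_0.$$

Evaluate (S.1) at this triple and allow for the residual. This gives

$$\Lambda\mathcal W(u_j,u_j,u_j)\ge\epsilon\omega/2-5c_0\ge\epsilon\omega/4.$$

So Lemma S.2.3 applies to every $a_j$. We have $K\le2d^3$ by Lemma S.4.1(b). By a union bound, with probability at least $1-e^{-d}$, each $j$ has some $x\in\mathcal X$ with $|\langle x,a_j\rangle|\ge\gamma_2$. The rest of the proof is deterministic.

**Step 3: accurate candidates.** Take such a pair $j,x$, with the corresponding $M$ and $U$. By Lemma S.4.1(a),

$$\|Mc_j-w_j\alpha_jb_j\|_{(s)}\le\eta(\mathcal S_x-\mathcal T)+\zeta\rho\le4c_0.$$

The vector $\operatorname{sign}(\alpha_j)Mc_j$ is within $4c_0$ of its projection onto $U$, and this projection has norm at most 2. Some net point $v$ therefore satisfies $\|v-w_j|\alpha_j|b_j\|_{(s)}\le12c_0$. Lemma S.4.2 gives

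$$\|\operatorname{Trunc}(v)-b_j\|\le\frac{72c_0}{\omega\gamma_2}=\delta.$$

Thus every $b_j$ is within $\delta$ of $\mathcal Y$. In the same way, every $c_j$ is within $\delta$ of $\mathcal Z$.

**Step 4: accurate candidates are accepted.** Let $y,z$ be within $\delta$ of $b_j,c_j$, and define $x,\lambda$ as in Algorithm 3. Lemma S.2.1 and (4.1) give $\|x-a_j\|\le\delta$. As in (S.3), $|\lambda-w_j|\le7\delta$, so $\lambda\ge(1-\epsilon/8)\omega$.

For $s$-sparse unit vectors $y',z'$, Lemma S.4.1(a) gives

$$|\widehat{\mathcal T}(x,y',z')-w_j\langle b_j,y'\rangle\langle c_j,z'\rangle|\le\eta+2\delta+\zeta\rho\le3\delta.$$

Replacing $b_j,c_j,w_j$ by $y,z,\lambda$ costs at most $9\delta$. This proves (S.2).

**Step 5: accepted candidates are accurate.** Let $(x,y,z)$ be accepted. Then $\mathcal T(x,y,z)\ge(1-\epsilon/4)\omega$, and Lemma S.2.2 gives $p_{12}\ge\gamma$. Since $p_4\le3$, some $j$ satisfies

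$$|\alpha_j|\ge\alpha_j^8\ge\gamma/3.$$

Consider the bilinear form

$$F(y',z')=\mathcal T(x,y',z')-\lambda\langle y,y'\rangle\langle z,z'\rangle.$$

It has norm at most 5, and $|F|\le13\delta$ on $\mathcal Y\times\mathcal Z$. By Step 3, $|F|\le23\delta$ at the three pairs $(b_j,c_j)$, $(y,c_j)$ and $(b_j,z)$.

Write $\theta=\langle y,b_j\rangle$ and $\theta'=\langle z,c_j\rangle$. By Lemma S.4.1(a), each of

$$w_j\alpha_j-\lambda\theta\theta',\qquad w_j\alpha_j\theta-\lambda\theta',\qquad w_j\alpha_j\theta'-\lambda\theta$$

has absolute value at most $24\delta$. Subtracting $\theta$ times the second from the first gives $w_j|\alpha_j|(1-\theta^2)\le48\delta$. Hence

$$\min_\pm\|y\pm b_j\|^2\le2(1-\theta^2)\le\frac{288\delta}{\omega\gamma}=r^2.$$

The third expression gives the same bound for $z$. Choose the signs of the $j$th component so that $y,z$ are within $r$ of $b_j,c_j$. Lemma S.2.1 then gives $\|x-a_j\|\le r$.

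**Step 6: clustering.** Two accepted triples near the same component have $|\langle y,y'\rangle|\ge1-2r>1/2$. Two near different components have $|\langle y,y'\rangle|\le\zeta+2r<1/2$. So Algorithm 3 keeps exactly one triple per component. All lists have polynomial size, and Theorem 3.4 completes the proof. ∎

### S.2.3 Proof of Corollary 3.6

Take $\zeta=C_0/\sqrt s$ and $\epsilon=1/2$. By (3.2),

$$\rho\sqrt\zeta\le2\sqrt{C_0}\,\big(s^{-1/4}+C_0^2K/s^{5/4}\big).$$

For large $s_0$ and small $c$, this is at most $\omega/2$, and $\sqrt\zeta\le c_0$. Take $c\le c_0/4$ and use (2.3) with $t=\lceil4s\bar\eta/c_0\rceil\le s$. Then Theorem 3.5 applies.

If $K\le cs$, then $\sqrt{\rho K}\,\zeta\le(1+C_0)C_0\sqrt c\le h$ for small $c$. So (3.4) applies as well. ∎

### S.2.4 Proof of Theorem 3.8

We turn a linear identity between functions on a finite vector space into an identity between tensors.

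**Step 1: tensors from functions.** Let $V=\mathbb F_q^2\times\mathbb F_q^2$, and identify $\mathbb R^n$ with $\mathbb R^V$. Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. Fix distinct $\lambda_1,\lambda_2,\lambda_3\in\mathbb F_q$. For $f:V\to\mathbb R$, define

$$\mathcal T[f]=\sum_{P,D\in V}f(D)\;e_{P+\lambda_1D}\circ e_{P+\lambda_2D}\circ e_{P+\lambda_3D}.$$

A *block* is a pair $(U,Q)$, where $U$ is a subspace of $V$ and $Q$ is a quadratic form on $V$. Its function is the unit vector $f_{U,Q}=|U|^{-1/2}\mathbf 1_U\,\chi(Q)$.

Two blocks are *transversal* if $U+U'=V$ and the polar form of $Q-Q'$ is nondegenerate on $U\cap U'$. The second condition is vacuous when $U\cap U'=\{0\}$.

**Lemma S.2.4.** Each block has three orthonormal bases $(v_i^{(m)})_{i\le n}$, $m=1,2,3$, with the following properties.

(a) $\mathcal T[f_{U,Q}]=\sum_iv_i^{(1)}\circ v_i^{(2)}\circ v_i^{(3)}$.

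(b) For every $f$, we have $\mathcal T[f](v_i^{(1)},v_i^{(2)},\cdot)=\langle f,f_{U,Q}\rangle v_i^{(3)}$. The same holds in the other modes.

(c) In each mode, vectors from two blocks have absolute inner product at most $|U\cap U'|/\sqrt{|U||U'|}$. If the blocks are transversal, it is at most $q^{-2}$.

**Step 2: two families of blocks.** Write points of $V$ as $(\xi,\xi')$. For a $2\times2$ matrix $M$ over $\mathbb F_q$, let $[M]$ be the block $(V,\xi^\top M\xi')$. For a one-dimensional subspace $\ell\subset\mathbb F_q^2$, let $[\ell]$ be the block $(\ell\times\ell,0)$. Let $O=(\{0\},0)$ and $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Define

$$\mathcal F_1=\{O\}\cup\{[tJ]:t\in\mathbb F_q\},\qquad\mathcal F_2=\{[\ell]:\dim\ell=1\}.$$

Each family has $q+1$ blocks, and these are pairwise transversal. For $\mathcal F_1$, note that the polar form of $\xi^\top M\xi'$ is nondegenerate whenever $M$ is invertible. For $\mathcal F_2$, the subspaces are pairwise complementary.

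**Step 3: the identity.** In characteristic two, $\xi^\top J\xi'=\det(\xi,\xi')$. Summing the character over $t$ gives

$$\sum_{(U,Q)\in\mathcal F_1}f_{U,Q}=\mathbf 1_{\{0\}}+q^{-1}\mathbf 1_{\{\det=0\}}.$$

A nonzero pair $(\xi,\xi')$ with zero determinant lies in exactly one $\ell\times\ell$. The zero pair lies in all $q+1$ of them, and the other pairs lie in none. The right side therefore equals $\sum_\ell q^{-1}\mathbf 1_{\ell\times\ell}$. That is,

$$\sum_{(U,Q)\in\mathcal F_1}f_{U,Q}=\sum_{(U,Q)\in\mathcal F_2}f_{U,Q}. \tag{S.4}$$

Apply the linear map $\mathcal T[\cdot]$ to both sides. By Lemma S.2.4(a), we obtain two decompositions of one tensor, each with $(q+1)n$ unit weights. Every factor matrix is a union of $q+1$ orthonormal bases, so $\rho=q+1$. Part (c) gives $\zeta=q^{-2}$ within each family. Its first bound equals $1/q$ between the two families. ∎

### S.2.5 Proof of Theorem 3.9

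The first two upper bounds follow from Corollary 3.6 with $N$ large. The third is trivial.

For the lower bounds, suppose that two members of $\Theta(K,s)$ are at distance $\Delta$, and that their tensors differ by at most $\bar\eta$ in spectral norm. They admit a common observation. Two events of probability $2/3$ must intersect, so $R\ge\Delta/2$.

**Step 1: sample error.** Start from $\sum_{i\le K}e_i\circ e_i\circ e_i$. Replace the third factor of the first term by $(\cos\bar\eta)e_1+(\sin\bar\eta)e_{K+1}$. Both decompositions are orthogonal and lie in $\Theta(K,s)$. Their distance, and the norm of the difference of their tensors, both equal $2\sin(\bar\eta/2)$. Hence $R\ge\bar\eta/4$.

**Step 2: a reduction.** Suppose that one tensor has two decompositions at distance $\Delta>0$. Assume that each has $K\ge2$ unit weights and $(s-1)$-sparse factors, and satisfies (3.2) strictly. Assume also that together they use at most $2K$ coordinates in each mode. We claim that $R\ge\Delta/4$.

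Choose unused coordinate vectors $e_1',\dots,e_K'$ in each mode. In both decompositions, replace every factor $v$ of the $i$th term by $\sqrt{1-\theta^2}\,v+\theta e_i'$. For $\theta>0$, all factor matrices have full column rank.

Kruskal's theorem (1977) gives essential uniqueness when the three Kruskal ranks sum to at least $2K+2$. Here they sum to $3K$. For small $\theta$, continuity shows that both new decompositions lie in $\Theta(K,s)$, that their distance is at least $\Delta/2$, and that their tensors differ by at most $\bar\eta$. This proves the claim.

Below, we bring the number of terms up to $K$ by adding common terms $e\circ e\circ e$ on fresh coordinates. This does not change $\zeta$, $\rho$ or $\beta$.

**Step 3: model error.** Let $2s\le K\le s^{3/2}$. Let $n$ be the largest power of two below $s$, so that $s/2\le n\le s-1$.

Let $a_i=b_i$, for $i\le2n$, run through the standard basis and a normalized Hadamard basis of $\mathbb R^n$. Put $\sigma_i=1$ on the first basis and $\sigma_i=-1$ on the second. With $\tau=\sqrt K/(2s)\le1/2$, set

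$$c_i^\pm=\sqrt{1-\tau^2}\,e_i\pm\sigma_i\tau\,e_{2n+1}.$$

Since $\sum_i\sigma_ia_ia_i^\top=0$, the two choices of sign give the same tensor. After padding, the conditions in (3.2) hold strictly:

- The coherence is at most $\max\{n^{-1/2},\tau^2\}\le2/\sqrt s$.
- We have $\rho\le\max\{2,1+2n\tau^2\}\le1+K/s$.
- Only the $n$ terms from the other basis contribute to $\beta$. They contribute at most $n^{-1/2}+\tau$ in the third mode, and $\tau^2$ in the first two. So $\beta\le2\sqrt K/s$.
- The tensor is a sum of three orthogonally decomposable tensors of norm at most one. So $\|\mathcal T\|\le3$.

The vector $c_1^+$ has absolute inner product at most $1-2\tau^2$ with every third factor of the other decomposition. Thus $\Delta\ge2\tau$, and Step 2 gives $R\ge\sqrt K/(4s)$.

**Step 4: large rank.** Let $K\ge3s^{5/4}$. Let $q$ be the largest power of two with $q^4<s$. For $s>256$ we have $q\ge4$ and $q^{-2}\le4/\sqrt s$.

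The decompositions of Theorem 3.8 have $\beta=1/q$, which may violate (3.2). We cancel this bias with a third family. Choose $\kappa\in\mathbb F_q$ that is not of the form $t^2+t$, and set

$$G=\begin{pmatrix}1&1\\0&\kappa\end{pmatrix},\qquad\mathcal F_3=\{[G+tJ]:t\in\mathbb F_q\}.$$

For every $\xi\ne0$,

$$\xi^\top(G+tJ)\xi=\xi_1^2+\xi_1\xi_2+\kappa\xi_2^2\ne0.$$

So $G+tJ$ is invertible, and its bilinear form is nonzero on every $\ell\times\ell$. It follows that the blocks of $\mathcal F_k\cup\mathcal F_3$ are pairwise transversal, for $k=1,2$.

Moreover, the functions of two distinct blocks in $\mathcal F_k\cup\mathcal F_3$ have inner product exactly $+q^{-2}$. This is immediate when $U\cap U'=\{0\}$. In the remaining cases it follows from

$$\sum_{\xi,\xi'\in\mathbb F_q^m}\chi(\xi^\top M\xi')=q^m\qquad(M\text{ invertible},\ m=1,2).$$

Give the sign $+1$ to the blocks of $\mathcal F_k$ and the sign $-1$ to those of $\mathcal F_3$. Let $f$ be the signed sum of their functions. By (S.4), $f$ does not depend on $k$. Absorbing the signs into the third factors gives two decompositions of $\mathcal T[f]$, each with $(2q+1)q^4\le K$ unit weights.

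The signs sum to one. Hence a block $(U,Q)$ with sign $\sigma$ satisfies

$$\langle f,f_{U,Q}\rangle-\sigma=(1-\sigma)q^{-2}.$$

By Lemma S.2.4(b), $\beta\le2q^{-2}\le8\sqrt K/s$. Also $\zeta=q^{-2}\le4/\sqrt s$ and $\rho=2q+1\le K/s$. Since $\zeta\rho\le1$, Lemma S.4.1(d) gives $\|\mathcal T\|^2\le2+(2+1/q)^2<9$, also after padding. So (3.2) holds strictly.

A factor from $\mathcal F_2$ has absolute inner product at most $1/q$ with every factor of the other decomposition in the same mode. Thus $\Delta\ge1$, and Step 2 gives $R\ge1/4$. ∎

## S.3 Proofs of Lemmas S.2.1–S.2.4

### S.3.1 Proof of Lemma S.2.1

Write $y=b_j+u$ and $z=c_j+v$. Since $y$ is a unit vector, $|\langle b_j,u\rangle|=\|u\|^2/2\le e^2/2$. By Lemma S.4.1(a),

$$\|\mathcal T(\cdot,u,c_j)\|\le e^2/2+\zeta\rho e.$$

The same bound holds for $\mathcal T(\cdot,b_j,v)$. Also $\|\mathcal T(\cdot,u,v)\|\le2e^2$. Expanding gives

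$$\|\widehat{\mathcal T}(\cdot,y,z)-w_ja_j\|_{(s)}\le\eta+\beta+2\zeta\rho e+3e^2.$$

Now apply Lemma S.4.2, using $\zeta\rho\le\omega/48$ and $e\le\omega/72$. ∎

### S.3.2 Proof of Lemma S.2.2

**Stage 1.** We regroup the cross terms in the expansion

$$\|\mathcal T(x,y,\cdot)\|^2=\sum_iw_i^2(\alpha_i\alpha_i')^2+\sum_{i\ne j}w_iw_j\langle c_i,c_j\rangle(\alpha_i\alpha_j')(\alpha_j\alpha_i').$$

For a constant $|t|\le\zeta$, the polynomial $\zeta(f^2+g^2)/2-tfg$ is a sum of squares. Also $p_2\preceq\rho$ and $p_2'\preceq\rho$. The second sum is therefore $\preceq\zeta p_2p_2'\preceq\zeta\rho^2$.

Put $\theta=(1-\epsilon)\omega$, so that $\zeta\rho^2\le\theta^2$ and $2\theta\ge\omega$. Expanding $0\preceq\|\theta z-\mathcal T(x,y,\cdot)\|^2$ and dividing by $2\theta$ gives

$$\mathcal T(x,y,z)\preceq\theta+\omega^{-1}\sum_i(\alpha_i\alpha_i')^2. \tag{S.5}$$

**Stage 2.** Apply Lemma S.4.1(c) with $\mu=\nu^2$ to get

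$$\sum_i(\alpha_i\alpha_i')^2\preceq\nu p_4'+\nu^{-1}p_4\preceq4\nu+\nu^{-3}p_6.$$

The polynomial $\nu^4t^4+\nu^{-12}t^{12}-t^6$ is nonnegative, as one sees by comparing $t^2$ with $\nu^4$. Being univariate, it is a sum of squares. Hence $p_6\preceq3\nu^4+\nu^{-12}p_{12}$, and

$$\sum_i(\alpha_i\alpha_i')^2\preceq7\nu+\nu^{-15}p_{12}.$$

Insert this into (S.5) and use $7\nu/\omega=\epsilon\omega/2$.

Every step has degree at most 12. Since $\rho\le K\le2d^3$, the certificate is a sum of polynomially many terms with polynomially bounded coefficients. ∎

### S.3.3 Proof of Lemma S.2.3

**Stage 1: an eigenvector.** Let $n=d^4$. Write $g=\tau u+g'$, where $g'\perp u$ is independent of $\tau\sim N(0,1)$.

We use Theorem 4.1 of Tropp (2012). For fixed symmetric $n\times n$ matrices $M_k$ and independent standard Gaussians $g_k$, it states that

$$\mathbb P\Big(\Big\|\sum_kg_kM_k\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2\|\sum_kM_k^2\|}\Big).$$

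Take the $M_k$ to be the slices of $\mathcal W$ along an orthonormal basis of $u^\perp$. Over a full orthonormal basis, the squared slices sum to $\mathcal W_{(1)}\mathcal W_{(1)}^\top$. Thus $\|\sum_kM_k^2\|\le4$.

With $t=\sqrt{8\log(4n)}$, we get $\|\mathcal W(g',\cdot,\cdot)\|\le t$ with probability at least $1/2$. Independently, $\tau\ge8t/\gamma$ with probability at least $n^{-O_\gamma(1)}$. Assume that both events occur.

Let $M=\mathcal W(g,\cdot,\cdot)/\tau$ and $M_0=\mathcal W(u,\cdot,\cdot)$. Then

$$\|M-M_0\|\le\gamma/8,\qquad\|M_0\|_F\le2,\qquad u^\top Mu\ge7\gamma/8.$$

By Weyl's inequality, at most $256/\gamma^2$ eigenvalues of $M$ exceed $\gamma/4$ in absolute value. Let $\Pi$ project onto their eigenvectors. Since $\|M\|\le3$,

$$7\gamma/8\le3\|\Pi u\|^2+\gamma/4.$$

So $\|\Pi u\|^2\ge\gamma/5$. Some vector $v$ of the computed eigenbasis therefore has $\langle v,u\rangle^2\ge\gamma^3/1280\ge\gamma_1^2$.

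**Stage 2: a sparse vector.** Let $Z$ be the $d\times d^3$ reshaping of $v$. Then $\|Z\|_F=1$ and $\|Z^\top a\|\ge\gamma_1$. The number $\|Z^\top a\|^2$ is a convex combination of the values $\langle\phi,a\rangle^2$ over the left singular vectors $\phi$. Hence one of them has $|\langle\phi,a\rangle|\ge\gamma_1$.

Let $m=\lceil4/\gamma_1^2\rceil\le5/\gamma_1^2$. Entries of $\phi$ outside its first $m$ pieces have size at most $(ms)^{-1/2}$. Since $\|a\|_1\le\sqrt s$, they contribute at most $\gamma_1/2$ to the inner product. One of the first $m$ pieces thus contributes at least $\gamma_1/(2m)\ge\gamma_2$ in absolute value. Normalizing that piece can only increase this number. ∎

### S.3.4 Proof of Lemma S.2.4

Let $\mu_m=\prod_{m'\ne m}(\lambda_m-\lambda_{m'})^{-1}$. By Lagrange interpolation, $\sum_m\mu_m\lambda_m^k$ equals $0,0,1$ for $k=0,1,2$. This has two consequences.

First, $\sum_m\mu_mX_m=0$ exactly when $X_m=P+\lambda_mD$ for a unique pair $(P,D)$. Indeed, these triples solve the equation, and both sets have $|V|^2$ elements.

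Second, for every linear functional $\varphi$ on $V$,

$$\sum_m\mu_m(Q+\varphi)(P+\lambda_mD)=Q(D). \tag{S.6}$$

Extend each of the $|U|$ linear functionals on $U$ to $V$ in one fixed way. For each such extension $\varphi$ and each coset $H$ of $U$, define

$$v^{(m)}_{H,\varphi}=|U|^{-1/2}\,\mathbf 1_H\;\chi\big(\mu_m(Q+\varphi)\big).$$

For each $m$, these $|V|$ vectors are orthonormal, by orthogonality of characters.

(a) Consider the $(X_1,X_2,X_3)$ entry of $\sum_{H,\varphi}v^{(1)}_{H,\varphi}\circ v^{(2)}_{H,\varphi}\circ v^{(3)}_{H,\varphi}$. It vanishes unless the three points lie in one coset. In that case $\sum_m\mu_mX_m\in U$, and the sum over $\varphi$ vanishes unless this vector is zero. The surviving triples are $X_m=P+\lambda_mD$ with $D\in U$. By (S.6), the entry there is $|U|^{-1/2}\chi(Q(D))$, as required.

(b) Let $X_m=P+\lambda_mD$. We have $X_1,X_2\in H$ exactly when $D\in U$ and $X_3\in H$. Since $\chi$ takes the values $\pm1$, (S.6) gives

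$$v^{(1)}_{H,\varphi}(X_1)\,v^{(2)}_{H,\varphi}(X_2)=f_{U,Q}(D)\,v^{(3)}_{H,\varphi}(X_3).$$

Multiply by $f(D)$ and sum over $D$, keeping $X_3$ fixed. The other modes are symmetric.

(c) The inner product is $(|U||U'|)^{-1/2}$ times a sum of signs over $H\cap H'$. This set is empty or a coset of $U\cap U'$, which gives the first bound.

For transversal blocks, the sum is $\sum_X\chi(F(X))$, where $F$ is a polynomial of degree at most two whose polar form is nondegenerate on $U\cap U'$. Its square is

$$\sum_{D\in U\cap U'}\ \sum_{X\in H\cap H'}\chi\big(F(X+D)-F(X)\big).$$

For $D\ne0$, the argument of $\chi$ is a nonconstant affine function of $X$, so the inner sum vanishes. The square is therefore at most $|U\cap U'|$. The inner product is then at most $|U+U'|^{-1/2}=q^{-2}$ in absolute value. ∎

## S.4 Auxiliary Lemmas

**Lemma S.4.1.** Suppose that $\zeta\rho\le1$. The following hold in every mode.

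(a) $\|\mathcal T(a_j,\cdot,\cdot)-w_jb_jc_j^\top\|\le\zeta\rho$.

(b) For $k\ge3$, the Gram matrix of the vectors $a_i^{\otimes k}$ has norm at most $1+\zeta\rho$. In particular, $K\le2d^3$.

(c) For $\mu\ge\zeta\rho$, we have $p_4\preceq\mu+p_6/\mu$. In particular, $p_4\preceq3$.

(d) For unit $x$, we have $\|\mathcal T(x,\cdot,\cdot)\|_4^2\le2+\zeta\rho^2$. In particular, $\|\mathcal T\|^2\le2+\zeta\rho^2$.

*Proof.* (a) The difference is $BDC^\top$ for a diagonal matrix $D$ with $\|D\|\le\zeta$.

(b) The absolute off-diagonal row sums are at most $\zeta\sum_i\langle a_i,a_j\rangle^2\le\zeta\rho$. For $k=3$, the Gram matrix has trace $K$ and rank at most $d^3$.

(c) Write $\alpha_i^3\alpha_j^3=(\alpha_i^2\alpha_j)(\alpha_i\alpha_j^2)$, and bound each product by the average of the two squares. This gives

$$0\preceq\Big\|\mu x-\sum_i\alpha_i^3a_i\Big\|^2\preceq\mu^2-2\mu p_4+p_6+\zeta p_2p_4\preceq\mu^2-\mu p_4+p_6.$$

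By (b), $p_6\preceq2$. Taking $\mu=1$ gives $p_4\preceq3$.

(d) For $M=\mathcal T(x,\cdot,\cdot)$, we have

$$MM^\top=\sum_iw_i^2\alpha_i^2b_ib_i^\top+BGB^\top,$$

where $G$ has zero diagonal and $|G_{ij}|\le\zeta|\alpha_i\alpha_j|$. The first matrix has squared Frobenius norm at most $p_4+\zeta^2p_2^2\le4$. The second has Frobenius norm at most $\rho\|G\|_F\le\zeta\rho^2$. ∎

**Lemma S.4.2.** If $a$ is an $s$-sparse unit vector and $\lambda>0$, then

$$\|\operatorname{Trunc}(v)-a\|\le6\|v-\lambda a\|_{(s)}/\lambda.$$

*Proof.* This is the standard hard thresholding bound; compare Yuan and Zhang (2013). The case $v=0$ is clear. Otherwise, let $v'$ keep the $s$ largest entries of $v$, and let $F$ be the union of the supports of $v'$ and $a$. The vector $v'$ is a best $s$-sparse approximation of the restriction $v_F$. Hence

$$\|v'-\lambda a\|\le2\|v_F-\lambda a\|\le2\sqrt2\,\|v-\lambda a\|_{(s)}.$$

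Finally, $\big\|v'/\|v'\|-a\big\|\le2\|v'-\lambda a\|/\lambda$. ∎

**Lemma S.4.3.** For $1\le t\le s$, let $\mathcal N_t$ be a union of $1/4$-nets, each of size at most $9^t$, of the unit spheres on all supports of size $t$. The norms

$$2\lceil s/t\rceil\max_{u,v\in\mathcal N_t}\|\mathcal E(u,v,\cdot)\|_{(s)}\qquad\text{and}\qquad\sqrt s\,\max_{k\le d}\|\mathcal E(e_k,\cdot,\cdot)\|$$

are admissible. The first satisfies (2.3) and can be evaluated in time $d^{O(t)}$. The second is at most $\sqrt s\,\|\mathcal E\|$ and can be evaluated in polynomial time.

*Proof.* Let $m$ be the maximum in the first expression, and let $m'$ be the same maximum over all $t$-sparse unit vectors $u,v$. Then $m\le\eta(\mathcal E)$, which gives (2.3). Approximating $u,v$ on their own supports gives $m'\le m+m'/2$, so $m'\le2m$.

An $s$-sparse unit vector splits into $t$-sparse pieces whose norms sum to at most $\lceil s/t\rceil^{1/2}$. Therefore $\eta(\mathcal E)\le\lceil s/t\rceil m'\le2\lceil s/t\rceil m$.

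The second norm dominates $\eta(\mathcal E)$, because an $s$-sparse unit vector has $\ell_1$ norm at most $\sqrt s$. It is at most $d^{3/2}\eta(\mathcal E)$, because every entry of $\mathcal E$ is bounded by $\eta(\mathcal E)$. In both cases, enumeration finds the maximum, and the maximizing rank-one tensor, suitably scaled, is a subgradient. ∎
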